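# Canonical Factors from Almost Any Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rotated square is expensive to store in a low-rank grid, but has rank one once its rotation is known. Yi, Zeng, Buchanan and Ma proved that a staged algorithm recovers the rotation and the factor with probability at least $4/7$, for the single angle $\pi/4$. We prove that *simultaneous* gradient steps on both variables converge linearly with probability one, for every angle, with or without smoothing. The guarantee cannot be extended to more channels: at every rank $F\ge2$, the worst alignment is a spurious local minimum. We also determine the error of unaligned grids up to constants, at every angle and over the optimal range of ranks. The main tool is a shape theorem: the leading singular function of a rotated square is log-concave in the square of its argument.

## 1. Introduction

How complicated a picture looks depends on the axes used to describe it. A square aligned with the pixel grid is a product of two pulses, while the same square turned slightly needs many products. Factored neural fields [3, 4] inherit this sensitivity, and the TILTED architecture of Yi et al. [1] responds by learning the axes along with the factors.

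The resulting problem is nonconvex, and the two unknowns interact: the gradient in the angle depends on the current factor, whose target moves with the angle. The analysis in [1] avoids this interaction by freezing one unknown at a time. It leaves open simultaneous updates, other angles, almost sure success, the unsmoothed loss, and additional channels. We address these five questions in the same model. Our contributions are:

**(1)** We prove that simultaneous updates with one channel recover the square at a linear rate, for every true angle and every initial angle except exact $45^\circ$ misalignment (Theorem 2).

**(2)** We show that one channel is the only width with a benign landscape. With two or more, the iteration can converge to the worst angle from an open set of initializations (Theorem 3).

**(3)** We show that an $n\times n$ grid of rank $F$, misaligned by $\theta$, has optimal mean squared error of order $\theta/F$ for $F$ up to a constant multiple of $n\theta$ (Theorem 1).

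## 2. Related Work

### 2.1. Learning Transformations With Factors

The principle of choosing coordinates that make an image low-rank is due to Zhang et al. [2]. The closest guarantee to ours, and the strongest we know for this model, is [1, Theorem D.2]. It runs a power method, then updates the angle with the factor frozen, then runs a second power method. We take the model, the losses and the diagonalization of the $45^\circ$ square from that paper.

For a fixed target, gradient methods for matrix factorization are well understood [5], and extra channels are compatible with recovery [6]. Theorem 3 shows that a learned rotation changes this picture. Reducing a step size when the gradient changes sign is an idea of Kesten [7]; see also [8].

### 2.2. Inequalities for Rotated Squares

Hall, Kanter and Perlman [9] studied how the probability content of a square varies under rotation. Pinelis [10] proved that Gaussian smoothing preserves Schur-concavity in the squared coordinates. Lemma A.4 below is a quantitative planar form of these ideas. The new ingredient is Lemma A.5, which shows that the *learned* factor has the shape these arguments need, without a formula for that factor.

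## 3. One Channel Finds the Frame

Let $u_\natural=\mathbf 1_{[-1,1]}$, and let $X_\theta$ be the square $u_\natural u_\natural^*$ composed with a rotation by $\theta$. By symmetry, only the misalignment $d(\theta)=\operatorname{dist}(\theta,\frac\pi2\mathbb Z)\in[0,\pi/4]$ matters. We first quantify its cost.

**Theorem 1** (informal version of Theorem A.1). *For $0<\theta\le\pi/4$ and $1\le F\le(n-1)\theta/12$, the best rank-$F$ approximation to the $n\times n$ sampling of $X_\theta$ has mean squared error of order $\theta/F$. Rank $O(1+n\theta)$ gives zero error.*

The lower bound in [1] covers $\theta=\pi/4$ and $F\lesssim n^{2/19}$, and is conjectured there to extend to $n$ divided by a power of $\log n$. Theorem 1 proves this without the logarithm. Our main result says that joint optimization removes the cost.

**Theorem 2** (informal version of Theorem A.2). *For every true angle, simultaneous gradient steps on the angle and one factor, started from a flat factor and a uniformly random angle, converge linearly to the truth, up to symmetry, with probability one. With probability $1-p$, error $\varepsilon$ is reached in $O(\log(1/(p\varepsilon)))$ steps, uniformly in the smoothing level.*

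The proof shows that the best rank-one fit at a wrong angle always pulls the angle in the right direction. Better fits lose this property.

**Theorem 3** (informal version of Theorem A.3). *The joint loss with $F$ channels has no spurious local minimum if and only if $F=1$.*

This supports a design choice in [1], where rotations are first learned with a channel-limited model and then passed to a larger one.

## 4. The Joint Iteration

For a true angle $\nu_\natural$ and factors $U=(u_1,\dots,u_F)\in L^2(\mathbb R)^F$, the continuum loss of [1] is
$$\mathcal L^\sigma(\nu,U)=\tfrac12\big\|\varphi_{\sigma^2}*(X_{\nu-\nu_\natural}-UU^*)\big\|_{L^2}^2 .$$
Here $\varphi_{\sigma^2}$ is the Gaussian density of variance $\sigma^2$ in each coordinate, and $\sigma=0$ means no smoothing. We study
$$\nu_{k+1}=\nu_k-\beta_k\nabla_\nu\mathcal L^\sigma(\nu_k,U_k),\qquad U_{k+1}=U_k-\tfrac\eta2\nabla_U\mathcal L^0(\nu_k,U_k).\tag{4.1}$$
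As in [1], smoothing enters only the angle update. For $\sigma=0$, this is gradient descent on a single loss with two learning rates. We allow two rules for the angle step.

**Constant rule.** Set $\beta_k=\beta$.

**Halving rule.** Set $\beta_0=\beta$. Put $\beta_k=\beta_{k-1}/2$ if the angle gradients at steps $k-1$ and $k$ have negative product, and $\beta_k=\beta_{k-1}$ otherwise.

The halving rule succeeds for all $\sigma\in[0,1]$, and the constant rule succeeds when $\beta$ is a small multiple of $\sigma$. Some such condition is needed. With $\sigma=0$ and constant steps, the angle error does not tend to zero unless an iterate lands exactly on the optimum.

## 5. Conclusion

For the rotated square, pose and appearance can be learned simultaneously from almost every initial angle, and the one-channel bottleneck is essential to the benign landscape. Our convergence constants come partly from compactness and are not explicit. Three-dimensional scenes, clutter and nonlinear decoders remain open.

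## Appendix A. Proofs for Section 3

**Notation.** Unmarked norms of functions are $L^2$ norms, and $A\lesssim B$ means $A\le CB$ for a constant $C$. A *bump* is a bounded, even, nonnegative function in $L^2(\mathbb R)$ that is nonincreasing on $[0,\infty)$. Gaussian smoothing preserves bumps. Given $\theta$, write
$$c=\cos\theta,\quad s=\sin\theta,\quad\tau=s/c,\quad a=c-s,\quad b=c+s,\quad\zeta=\pi/4-\theta .$$

**Problem setup.** We have $X_\theta(y,t)=\mathbf 1\{|cy-st|\le1,\ |sy+ct|\le1\}$. This is the model of [1] dilated by $\sqrt2$, so its flat initialization becomes $\mathbf 1_{[-\sqrt2,\sqrt2]}$.

Let $S_\theta$ be the self-adjoint part of the integral operator with kernel $X_\theta$. Since $X_\theta(t,y)=X_\theta(y,-t)=X_{-\theta}(y,t)$, it agrees with that operator on even functions, annihilates odd functions, and depends only on $d(\theta)$. With $\theta_k=\nu_k-\nu_\natural$, the factor update is
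$$U_{k+1}=U_k+\eta(S_{\theta_k}-U_kU_k^*)U_k.\tag{A.1}$$

For $0<\theta\le\pi/4$ and even $u$, put $I(z)=\int_0^zu$, $r(y)=(1-sy)/c$ and $l(y)=(cy-1)/s$. Integrating over chords shows that $S_\theta u$ vanishes for $y\ge b$, and
$$\begin{array}{lll}
0\le y\le a:& S_\theta u=I(r(y))+I(r(-y)),&-(S_\theta u)'=\tau u(r(y))-\tau u(r(-y)),\\
a\le y\le b:& S_\theta u=I(r(y))-I(l(y)),&-(S_\theta u)'=\tau u(r(y))+\tau^{-1}u(l(y)).
\end{array}\tag{A.2}$$
In particular, $S_\theta$ preserves bumps. This is also clear for $\theta=0$.

**The leading factor.** Every rotated square has area $4$ and contains the unit disc. Testing against $u_\natural$ shows that the top eigenvalue $\lambda_\theta$ of $S_\theta$ lies in $[\pi/2,2]$. All other eigenvalues then have modulus at most $\sqrt{4-\pi^2/4}<5/4$.

The top unit eigenfunction $e_\theta$ is therefore the limit of the power method started at $u_\natural$, and is a bump. It is log-concave, because marginals of log-concave functions are log-concave [12]. For $0<\theta\le\pi/4$, (A.2) shows that it is positive on $[0,1/c]$, and then on $[0,b)$, since $l(y)<a<r(y)$ for $a\le y<b$.

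Put $\bar u_\theta=\sqrt{\lambda_\theta}\,e_\theta$, so that $\bar u_0=u_\natural$. The uniform spectral gap and the Davis–Kahan theorem [13] give
$$|\lambda_\theta-\lambda_\vartheta|+\|e_\theta-e_\vartheta\|\lesssim\|X_\theta-X_\vartheta\|\lesssim|\theta-\vartheta|^{1/2}.\tag{A.3}$$

**The angle gradient.** For even $w$, let $G(\theta;w)=\langle w,S_\theta w\rangle$. The divergence theorem on the square gives
$$D(\theta;w):=-\partial_\theta G(\theta;w)=4\int_{-1}^1x\,w(c-sx)\,w(s+cx)\,dx.\tag{A.4}$$
This holds for smooth $w$, and by density for $w\in L^2$ when $d(\theta)>0$, where $D$ is jointly continuous. At $d(\theta)=0$ the integral is zero, and we take this as the gradient of the unsmoothed loss. The function $D$ is odd and $\pi/2$-periodic in $\theta$, so it also vanishes at $\pi/4$. Since smoothing commutes with rotations, for even $u$ we have
$$\nabla_\nu\mathcal L^\sigma(\nu,u)=D(\nu-\nu_\natural;\varphi_{2\sigma^2}*u).$$
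For general $u$, only the even part contributes.

**The diamond.** Let $\omega_j=(2j-1)\pi/2$. As in [1], or directly from (A.2), $S_{\pi/4}$ has the unit eigenfunctions and eigenvalues
$$f_j(y)=2^{-1/4}\cos(\omega_jy/\sqrt2)\mathbf 1_{|y|\le\sqrt2},\qquad\mu_j=(-1)^{j-1}2\sqrt2/\omega_j .$$
These exhaust the nonzero spectrum, as $\sum_j\mu_j^2=4$. On $[-\sqrt2,\sqrt2]^2$, the function $f_jf_j^*$ is a sum of two plane waves. Integrating them over the rotated square gives
$$G(\theta;f_j)=2\sqrt2\,\frac{\sin(\omega_j\cos\zeta)}{\omega_j\cos\zeta}\,\frac{\sin(\omega_j\sin\zeta)}{\omega_j\sin\zeta}=\mu_j\Big(1+\big(\tfrac12-\tfrac{\omega_j^2}6\big)\zeta^2+O_j(\zeta^4)\Big).\tag{A.5}$$

### A.1. Proofs for Theorem 1

**Theorem A.1.** *Let $0<\theta\le\pi/4$. Let $\boldsymbol X$ sample $X_\theta$ on the uniform $n\times n$ grid in $[-\sqrt2,\sqrt2]^2$, with spacing $\Delta=2\sqrt2/(n-1)$. There is an absolute constant $C$ such that, for $1\le F\le\theta/(4\Delta)$,*
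$$\frac{\theta}{32\pi^2F}\le\Delta^2\min_{\operatorname{rank}\hat{\boldsymbol X}\le F}\|\hat{\boldsymbol X}-\boldsymbol X\|_{\mathrm F}^2\le\frac{C\theta}F .$$
*Moreover, $\operatorname{rank}\boldsymbol X\le8\theta/\Delta+5$.*

*Proof.* On the rectangle $|y-s|\le1/2$, $|t-c|\le\tau/2$, the image equals $\mathbf 1\{y\le(1-ct)/s\}$. The rectangle contains $N+1$ grid values of $t$, with $N\ge\tau/(2\Delta)\ge2F$. The corresponding thresholds in $y$ are $\Delta/\tau$ apart, so each half-open gap between them contains at least $q=\lfloor1/\tau\rfloor\ge1/(2\tau)$ grid values.

Thus $\boldsymbol X$ contains the $N\times N$ triangular all-ones matrix with each row repeated $q$ times. The singular values of this submatrix are [11, §4.1]
$$\frac{\sqrt q}{2\sin\frac{(2j-1)\pi}{4N+2}}\ge\frac{\sqrt q\,N}{\pi j},\qquad 1\le j\le N.$$
Summing their squares over $F<j\le2F$ gives the lower bound.

For the upper bound, cut each edge of the square into $m=\max\{1,\lfloor F/8\rfloor\}$ equal pieces. Set the image to zero on the closed bounding boxes of the $4m$ pieces. Each box has sides $2c/m$ and $2s/m$, both at least $\Delta$, so at most $64\theta/(m\Delta^2)$ entries change. The new image does not depend on $y$ between consecutive abscissas of cut points, so its rank is at most $8m$. For $m=1$ it is the indicator of $(-a,a)^2$. Its rank is therefore at most $F$ in all cases.

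Finally, $\boldsymbol X$ differs from the sampled indicator of $(-a,a)^2$ only in rows and columns whose coordinate has modulus in $[a,b]$. There are at most $4(2s/\Delta+1)$ of these. ∎

### A.2. Proofs for Theorem 2

**Theorem A.2.** *Let $F=1$ and $0<\eta\le1/10$, and let $u_0$ be a nonzero bump with $\|u_0\|\le2$. There are $c_0,c_1,C>0$, depending only on $\eta$ and $u_0$, with the following property. Take any $\nu_\natural$, any $\sigma\in[0,1]$ and any $0<\beta\le c_1$. Run (4.1), put $d_k=d(\nu_k-\nu_\natural)$, and suppose that $\delta=\pi/4-d_0>0$.*

*(a) Under the halving rule, or under the constant rule with $\beta\le c_1\sigma$,*
$$d_k+\|u_k-u_\natural\|^2\le C\delta^{-1}e^{-c_0\beta k}\qquad\text{for all }k\ge0 .$$

*(b) Under the constant rule with $\sigma=0$, either $d_k=0$ for all large $k$, or $c_0\beta\le\limsup_kd_k\le C\beta$.*

For uniform $\nu_0$, the variable $\delta$ is uniform on $[0,\pi/4]$, which gives Theorem 2. The case $\delta=0$ must be excluded, since the angle then never moves.

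*Proof.* Implied constants depend only on $\eta$ and $u_0$. We decrease $c_0$ and $c_1$ as needed.

**The factor tracks the angle.** By positivity and (A.3), $\min_\theta\langle u_0,e_\theta\rangle>0$. Apply Lemma A.1 with the angles $d_k$. As long as their increments are at most $\epsilon_1$, it gives $1\lesssim\|u_k\|\le2$. By (A.1) and (A.2), each $u_k$ is then a bump, and
$$u_{k+1}(0)\le(1-\eta\|u_k\|^2)u_k(0)+2\eta\|u_k\|\le\max\{u_k(0),2/\|u_k\|\}.$$
So $u_k\le M$ for a constant $M$. By (A.4), the next angle increment is at most $4M^2\beta\le\epsilon_1$. These bounds therefore hold for all $k$ by induction, and $\|u_k-\bar u_{d_k}\|\lesssim\varrho^k+\sqrt\beta$.

**The gradient has the right sign.** Put $D_k=D(d_k;\varphi_{2\sigma^2}*u_k)$. Lemma A.3 gives
$$|D_k|\le C_2\min\{1,\ \pi/4-d_k,\ d_k/\sigma\},\tag{A.6}$$
where the last entry is omitted if $\sigma=0$. For small $c_1$ it follows that $d_{k+1}=|d_k-\beta_kD_k|$, and that $\pi/4-d_k$ shrinks by at most a factor of two per step. If $d_k$ reaches zero it stays there, so we need only consider steps with $d_k>0$.

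There is a constant $k_0$ such that Lemma A.2 applies to $(u_k,u_{k-1})$ for all $k\ge k_0$. Hence
$$D_k\ge c_2\,\frac{\sin4d_k}{h_k},\qquad h_k=\max\{\sigma,d_k,d_{k-1}\}\le1 .\tag{A.7}$$
Also $\beta_{k_0}\ge2^{-k_0}\beta$ and $\tan2d_{k_0}\lesssim1/\delta$.

Call a step $k\ge k_0$ an *overshoot* if $\beta_kD_k>d_k$. By (A.6), this requires $\beta_k>\sigma/C_2$ and $d_k<C_2\beta_k$. By (A.7), the halving rule is triggered exactly after overshoots.

At every other step, $0\le d_{k+1}\le d_k-c_2\beta_k\sin4d_k$. The derivative of $\log\tan2x$ is $4/\sin4x$, and $\sin4x\le2\sin4d_k$ on the interval $[d_k-c_2\beta_k\sin4d_k,\,d_k]$. Such a step therefore satisfies
$$\tan2d_{k+1}\le e^{-2c_2\beta_k}\tan2d_k.\tag{A.8}$$

**Convergence of the angle.** We claim that in part (a),
$$d_k\lesssim\delta^{-1}e^{-c_0\beta k}.\tag{A.9}$$
Under the constant rule with $\beta\le\sigma/C_2$ there are no overshoots, and (A.8) proves the claim.

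Next take the halving rule with $\beta_{k_0}\le\sigma/c_2$. Since an overshoot requires $\beta_k>\sigma/C_2$, there are $O(1)$ of them, and $\beta_k\gtrsim\beta$ throughout. Each has $d_{k+1}\le\min\{C_2\beta,C_2d_k/c_2\}$, so it multiplies $\tan2d_k$ by $O(1)$. Again (A.8) proves the claim.

Finally, suppose $\beta_{k_0}>\sigma/c_2$. Then $\beta_k\gtrsim\sigma$ for all $k$. Let $k_1$ be the first $k\ge k_0$ with $d_k\le C_2\beta_k$. No overshoot precedes it, so $k_1$ is finite and (A.9) holds up to $k_1$. Moreover,
$$\beta_{k_1}\lesssim\delta^{-1}e^{-c_0\beta k_1},$$
because either $k_1=k_0$ or $C_2\beta_{k_1}<d_{k_1-1}$.

By induction, $d_k\le2C_2\beta_k$ for $k\ge k_1$. Thus $h_k\lesssim\beta_k$ for $k>k_1$, and by (A.7) each such step that does not overshoot contracts $d_k$ by a fixed factor. While $\beta_k>\sigma/c_2$, (A.7) also forces an overshoot whenever $d_k,d_{k-1}<c_2\beta_k$. During this period a halving therefore occurs every $O(1)$ steps. Once $\beta_k\le\sigma/c_2$, only $O(1)$ overshoots remain, each costing a constant factor as before.

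It follows that $d_k\lesssim\beta_{k_1}q^{k-k_1}$ for all $k\ge k_1$, with a constant $q<1$. This proves (A.9).

**Convergence of the factor.** Lemma A.1, (A.3) and (A.9) give
$$\|u_k-u_\natural\|\lesssim\varrho^k+\sum_{j\le k}\varrho^{k-j}d_j^{1/2}\lesssim\delta^{-1/2}e^{-c_0\beta k/2}.$$
This completes part (a).

**Constant steps without smoothing.** An overshoot gives $d_{k+1}\le C_2\beta$, and other steps obey (A.8). Hence $\limsup d_k\le C_2\beta$. If $0<d_k<c_2\beta/3$ for all large $k$, then (A.7) gives $\beta D_k\ge3d_k$. Thus $d_{k+1}\ge2d_k$ for all large $k$, which is impossible. This proves (b). ∎

*Remark A.1.* For fixed $\sigma>0$, the initial factor need not be a bump. Part (a) holds for every $u_0\in L^2$ with $\|u_0\|\le2$ and $\langle u_0,e_{\theta_0}\rangle\ge\kappa>0$, with constants depending on $(\eta,\kappa,\sigma)$. Indeed, smoothing maps $L^2$ boundedly into $C^1$, which gives (A.6). For (A.7), only Case 1 of Lemma A.2 is needed, and that case does not use monotonicity.

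#### A.2.1. Supporting Results

**Lemma A.1** (tracking). *Fix $0<\eta\le1/10$ and $0<\kappa\le1$. There are $\epsilon_1,C>0$ and $\varrho\in(0,1)$ such that the following holds. Let $(u_j)$ follow (A.1) with $F=1$ and arbitrary angles $(\theta_j)$. Suppose that $\|u_0\|\le2$, $\langle u_0,e_{\theta_0}\rangle\ge\kappa$, and $|\theta_{j+1}-\theta_j|\le\epsilon_1$ for $j<k$. Then $1/C\le\|u_k\|\le2$ and*
$$\|u_k-\bar u_{\theta_k}\|\le C\varrho^k+C\sum_{j<k}\varrho^{k-j}|\theta_{j+1}-\theta_j|^{1/2}.$$

*Proof.* Write $x_j=\|u_j\|$ and $\lambda_j=\lambda_{\theta_j}$, and let $\psi_j$ be the angle between $u_j$ and $e_{\theta_j}$. If $x_j\le2$, the operator $(1-\eta x_j^2)\mathrm{Id}+\eta S_{\theta_j}$ is positive, and $x_{j+1}\le x_j(1+2\eta-\eta x_j^2)\le2$.

By the spectral gap, this operator multiplies the tangent of the angle to $e_{\theta_j}$ by at most $1-\eta/5$. Together with (A.3), this shows that while $\psi_j\le\arccos(\kappa/2)$,
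$$\psi_{j+1}\le\varrho_1\psi_j+C|\theta_{j+1}-\theta_j|^{1/2}$$
for a constant $\varrho_1<1$. For small $\epsilon_1$, the bound $\psi_j\le\arccos(\kappa/2)$ persists, and $(1+\eta/2)\cos\psi_j\ge1$ for $j$ beyond a constant $j_1$.

Projecting on $e_{\theta_j}$ gives $x_{j+1}\ge(1+\eta(\lambda_j-x_j^2))x_j\cos\psi_j$. So $x_{j+1}\ge\kappa x_j/4$ always, and $x_{j+1}\ge x_j$ when $j\ge j_1$ and $x_j\le1$. Hence $x_j\ge1/C$. Finally,
$$x_{j+1}-\sqrt{\lambda_j}=\big(1-\eta x_j(x_j+\sqrt{\lambda_j})\big)\big(x_j-\sqrt{\lambda_j}\big)+O(\psi_j),$$
and the first factor lies in $[0,1-\eta/C]$. Iterate this recursion and the one for $\psi_j$, using (A.3), with $\varrho$ larger than both contraction factors. ∎

**Lemma A.2** (gradient lower bound). *Fix $\eta,M>0$. There are $\epsilon_2,c_2>0$ such that the following holds for all $\sigma\in[0,1]$ and $\theta,\vartheta\in(0,\pi/4)$. Let $u,v\le M$ be bumps such that $u-\eta S_\vartheta v$ is a bump. Suppose that $|\theta-\vartheta|$, $\|u-\bar u_\theta\|$ and $\|v-\bar u_\vartheta\|$ are at most $\epsilon_2$. Then, with $w=\varphi_{2\sigma^2}*u$ and $h=\max\{\sigma,\theta,\vartheta\}$,*
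$$D(\theta;w)\ge c_2\sin(4\theta)/h .$$

*Proof.* Otherwise there is a sequence of instances with $\epsilon_2\to0$ and $\limsup hD(\theta;w)/\sin4\theta\le0$. Pass to a subsequence with $\theta\to\theta_*$ and $\sigma\to\sigma_*$. Then $u,v\to\bar u_{\theta_*}$ in $L^2$. In each case below, the ratio has a positive lower limit, which is a contradiction.

*Case 1: $\sigma_*>0$.* Here $w$ and $w'$ converge uniformly, with $w\to w_*=\varphi_{2\sigma_*^2}*\bar u_{\theta_*}$. So $D(\cdot;w)\to D(\cdot;w_*)$ in $C^1[0,\pi/4]$. These functions vanish at both endpoints, so their ratios to $\sin4\theta$ converge uniformly. Apply Lemma A.4(b).

*Case 2: $\sigma_*=0$ and $0<\theta_*<\pi/4$.* By continuity, $D(\theta;w)\to D(\theta_*;\bar u_{\theta_*})$, which is positive by Lemma A.4(a).

*Case 3: $\sigma_*=0$ and $\theta_*=\pi/4$.* Write $\bar u=\bar u_{\pi/4}=\sqrt{\mu_1}f_1$. Differentiating the exact formula in (A.5) gives
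$$D(\theta;\bar u)/\zeta\to32/\pi^2-8/3>0 .$$
The bumps $w$ converge in $L^2$ to the continuous bump $\bar u$, hence uniformly on $|y|\ge\epsilon$ for each $\epsilon>0$. Apply Lemma A.3 to $D(\theta;w)-D(\theta;\bar u)=B_\theta(w-\bar u,w+\bar u)$. This gives
$$\limsup|D(\theta;w)-D(\theta;\bar u)|/\zeta\lesssim\bar u(\sqrt2-2\epsilon),$$
and the right side tends to zero with $\epsilon$.

*Case 4: $\sigma_*=\theta_*=0$.* Now $h\to0$, and eventually $v,w\ge1/2$ on $[-3/4,3/4]$. By (A.2), $-(S_\vartheta v)'\ge1/(4\vartheta)$ on $[1-\vartheta/2,1+\vartheta/2]$. Let $V$ be uniform on $[-1/2,1/2]$, and put $\chi(y)=\mathbb P(|y|\le1+\vartheta V)$. Then $u-\eta\chi/4$ is a bump, and so is its smoothing. With an independent $Z\sim N(0,2\sigma^2)$ and $Y=\vartheta V+Z$, we obtain
$$w(1-\tfrac\theta5)-w(1+\tfrac\theta5)\ge\tfrac\eta4\big[\mathbb P(|Y|\le\tfrac\theta5)-\mathbb P(|Y-2|\le\tfrac\theta5)\big].$$
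The second probability is $O(\theta)$. The variable $Y$ is symmetric and unimodal, and $\mathbb P(|Y|\le3h)\ge2/3$ by Chebyshev's inequality. So the first probability is at least $2\theta/(45h)$.

Now rewrite (A.4) as
$$\tfrac14D=\int_0^1x\,[w(c-sx)-w(c+sx)]\,w(cx+s)\,dx-\int_0^1x\,w(c+sx)\,[w(cx-s)-w(cx+s)]\,dx .$$
The second integral is $O(\theta)$, since $w$ has total variation at most $2M$. The first integrand is nonnegative. For $x\in[1/4,1/2]$, the interval $[c-sx,c+sx]$ contains $[1-\theta/5,1+\theta/5]$, and $w(cx+s)\ge1/2$. Hence $D\ge c_3\theta/h-O(\theta)$ for a constant $c_3>0$, which suffices as $h\to0$. ∎

**Lemma A.3** (gradient upper bounds). *Let $B_\theta$ be the symmetric bilinear form on even functions with $B_\theta(w,w)=D(\theta;w)$. There is an absolute constant $C_0$ such that, for bounded even $f$, a bump $v$, and $0\le C_0\zeta\le\epsilon\le1/2$,*
$$|B_\theta(f,v)|\lesssim\zeta\Big(v(0)\sup_{|y|\ge\epsilon}|f(y)|+\|f\|_\infty\,v(\sqrt2-2\epsilon)\Big).$$
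*Also, for a bump $u\le M$ and $0\le\theta\le\pi/4$, we have $|D(\theta;\varphi_{2\sigma^2}*u)|\lesssim M^2\min\{1,\zeta,\theta/\sigma\}$.*

*Proof.* Changing variables in (A.4) gives $B_\theta(f,v)=2\int fK$, where
$$K(y)=\frac{c-y}{s^2}\,v\Big(\frac{1-cy}s\Big)\mathbf 1_{[a,b]}(y)-\frac{s-y}{c^2}\,v\Big(\frac{1-sy}c\Big)\mathbf 1_{[-a,b]}(y).$$
For $\pi/8\le\theta\le\pi/4$, the two coefficients differ by $O(\zeta)$, and $a=O(\zeta)$. Both arguments of $v$ lie in $J_y=\sqrt2-y+[-C_0\zeta,C_0\zeta]$, for an absolute $C_0\ge2$. Thus
$$|K(y)|\lesssim(\zeta+\mathbf 1_{|y|\le a})\sup_{J_y}v+\operatorname*{osc}_{J_y}v .$$
The integral of the oscillation is at most $2C_0\zeta$ times the variation of $v$ over the intervals involved. Hence $\int|K|\lesssim\zeta v(0)$ and $\int_{|y|\le\epsilon}|K|\lesssim\zeta v(\sqrt2-2\epsilon)$. This proves the first claim, and the bound $M^2\zeta$ for $\theta\ge\pi/8$.

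The bound $4M^2$ is immediate from (A.4), and it gives the bound $M^2\zeta$ for $\theta\le\pi/8$. The bound $M^2\theta/\sigma$ holds because $\varphi_{2\sigma^2}*u$ is $O(M/\sigma)$-Lipschitz and $D(0;\cdot)=0$. ∎

**Lemma A.4** (sign of the gradient). *Let $\vartheta\in[0,\pi/4]$.*

*(a) If $0<\theta\le\vartheta$ and $\theta<\pi/4$, then $D(\theta;\bar u_\vartheta)>0$.*

*(b) For each variance $v>0$ there is $c_4>0$ such that $D(\theta;\varphi_v*\bar u_\vartheta)\ge c_4\sin4\theta$ for all $\theta\in[0,\pi/4]$.*

*Proof.* For even $w$, write $W=ww^*$ in polar coordinates $(\rho,\psi)$. On each circle it is a function of $-\cos4\psi$. With $\rho=\sqrt{1+x^2}$ and $\xi=\arctan x$, (A.4) becomes
$$D(\theta;w)=4\int_0^1x\,[W(\rho,\theta+\xi)-W(\rho,\theta-\xi)]\,dx.\tag{A.10}$$
The value of $-\cos4\psi$ at the first point exceeds that at the second by $2\sin4\theta\sin4\xi$.

Take $w=\bar u_\vartheta$ with $\vartheta>0$, and put $p=-w'/w$. Inside the support of $W$, Lemma A.5 gives
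$$\partial_\psi W=W\,yt\,\Big(\frac{p(y)}y-\frac{p(t)}t\Big)>0\qquad\text{for }0<t<y .$$
For $\theta\le\vartheta$ and $0<x<1$, both points in (A.10) are inside the support. This proves (a).

For (b), let $\mathfrak m=\partial_\psi(\bar u_\vartheta\bar u_\vartheta^*)$. This is a compactly supported finite signed measure. It is odd under the four reflections of the square and has no mass on their axes. On the wedge $0<t<y$ it is nonnegative and nonzero. This remains true for $\vartheta=0$, where it equals $t\,dt$ on the segment $y=1$.

Smoothing commutes with $\partial_\psi$. Summing over the eight wedges, $(\varphi_v*\mathfrak m)(y,t)$ equals the integral over $0<t'<y'$, against $\mathfrak m$, of
$$\frac{2}{\pi v}e^{-(y^2+t^2+y'^2+t'^2)/2v}\Big[\sinh\frac{yy'}v\sinh\frac{tt'}v-\sinh\frac{yt'}v\sinh\frac{ty'}v\Big].$$
The bracket expands as
$$\sum_{i>j,\ i,j\text{ odd}}\frac{(y^it^j-y^jt^i)(y'^it'^j-y'^jt'^i)}{i!\,j!\,v^{i+j}} .$$
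Every term is nonnegative on the wedge, and $y^3t-yt^3=\rho^4\sin(4\psi)/4$. Keeping the term $(i,j)=(3,1)$ gives $\varphi_v*\mathfrak m\gtrsim\sin4\psi$ for $1\le\rho\le\sqrt2$ and $0\le\psi\le\pi/4$. On these circles, the smoothed $W$ therefore has derivative bounded below by a positive constant as a function of $-\cos4\psi$. Now (A.10) gives (b). ∎

#### A.2.2. Technical Lemma

**Lemma A.5** (shape of the leading factor). *Let $0<\theta\le\pi/4$ and $p=-e_\theta'/e_\theta$. Then $p(y)/y$ is strictly increasing on $(0,b)$. Equivalently, $\log e_\theta$ is a strictly concave function of $y^2$ there.*

*Proof.* For $\theta=\pi/4$ this follows from $e_\theta=f_1$. Assume $0<\tau<1$, and put $u=e_\theta/e_\theta(0)$, $g=-u'$ and $\lambda=\lambda_\theta\in(3/2,2]$. By (A.2) and $u(b)=0$, the function $u$ is Lipschitz, and $g$ is Lipschitz on $(-b,b)$ and $C^1$ away from $\pm a$. It suffices to prove, for $y\in(0,b)\setminus\{a\}$, that
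$$u\cdot(yp'-p)=yg'+ypg-g>0.\tag{A.11}$$

**Applying the eigenvalue equation twice.** Define
$$m=(1+\tau^2)a=\frac{1-\tau^2}b,\qquad y_+=m+\tau^2y,\qquad y_-=\frac{y-m}{\tau^2},\qquad y_1=r(a).$$
The maps $r$ and $y\mapsto y_+$ both fix $1/b$, and $a<1/b<y_1<b$. The second line of (A.2) gives
$$\lambda u(r(y))=I(y)+I(y_+)\quad(-a\le y\le b),\qquad\lambda u(l(y))=I(y)+I(y_-)\quad(a\le y\le y_1).$$
Insert these in the formulas for $\lambda g$ from (A.2), and differentiate:
$$\lambda^2g'(y)=\begin{cases}2\tau u(y)+\tau^3\big[u(m+\tau^2y)+u(m-\tau^2y)\big],&0\le y<a,\\(\tau+\tau^{-1})u(y)+\tau^3u(y_+)+\tau^{-3}u(y_-),&a<y\le y_1.\end{cases}\tag{A.12}$$
So $u$ is concave on $[-y_1,y_1]$. On the two intervals, $\lambda^2g'$ is bounded respectively by
$$K_1=2\tau(1+\tau^2)\qquad\text{and}\qquad K_2=\tau^{-3}(1+\tau^2)(1+\tau^4)\ge K_1 .$$
By (A.2) and the concavity of $I$ on $[0,\infty)$, we also have
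$$u(1/b)=I(1/b)/I(1/c)\ge c/b\ge1/2.\tag{A.13}$$
We check (A.11) on four intervals.

**The interval $0<y<a$.** Let $\gamma=g'(0)$. The points $m\pm\tau^2y$ lie in $[0,1/b]$. So (A.12) and concavity give $g'\le\gamma$, whence $g\le\gamma y$ and $1-u\le\gamma y^2/2$. Also $\lambda^2\gamma\ge\tau(2+\tau^2)$ by (A.13).

Bound the second difference in (A.12) using $|u''|\le K_2/\lambda^2$. With $x=\tau^2$,
$$\frac{\gamma-g'(y)}{\gamma^2y^2}\le\frac{\tau}{\lambda^2\gamma}+\frac{\tau^7K_2}{(\lambda^2\gamma)^2}\le\frac{2+2x+x^2+x^3+x^4}{(2+x)^2}\le\frac{2+2x+3x^2}{(2+x)^2}\le\frac79 .$$
The last step is equivalent to $2x^2\le1+x$. Put $z=\gamma y^2$. Then
$$z\le K_1a^2/\lambda^2=2\tau(1-\tau)^2/\lambda^2\le32/243<1/7 .$$
It follows that $g'\ge\frac89\gamma$ on $[0,a)$, so $yp\ge yg\ge\frac89z$. Also $yg'\ge\gamma y(1-\frac79z)\ge g(1-\frac79z)$. The expression in (A.11) is therefore at least $gz/9>0$.

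**The interval $a<y\le1/b$.** Let $x=y_+-y=(1-\tau^2)(1/b-y)$. Then $y_-=y-x/\tau^2$ and $|y_-|\le y\le y_+\le1/b$. Since $u(y_-)\ge u(y)$, (A.12) and Taylor's theorem give
$$\lambda^2g'-K_2u\ge\tau^3\big[u(y_+)-u(y)\big]+\tau^5\big[u(y_-)-u(y)\big]\ge-\frac{K_2(\tau+\tau^3)}{2\lambda^2}x^2\ge-\frac{K_2x^2}2 .$$
The first-order terms cancel in the middle step. Since $y(1/b-y)^2\le4/(27b^3)$ and $b\ge1$,
$$\frac{K_2yx^2}2\le\frac4{27}\,\frac{(1+\tau^2)(1-\tau^2)^2}{\tau^3b}=\frac4{27}(K_2-K_1)a\le(K_2-K_1)a\,u(y),$$
where the last step uses (A.13). Combining the two displays,
$$\lambda^2yg'\ge\big(K_1a+K_2(y-a)\big)u\ge\lambda^2gu .$$
Concavity gives $u+yg\ge1$, and $p>g>0$. So the expression in (A.11) is at least $g(u+yp-1)>0$.

**The interval $1/b\le y\le y_1$.** Here $y^2>1/2$, and (A.12) gives $g'/u\ge(\tau+\tau^{-1})/4>1/2$. Thus
$$p'=\frac{g'}u+p^2>\frac1{4y^2}+p^2\ge\frac py .$$

**The interval $y_1\le y<b$.** Write $l=l(y)$ and $r=r(y)$, so that $|l|\le a<r\le1/b$. Put $A=u(r)$, $B=u(l)$ and $N=\int_l^ru=\lambda u(y)$. Then
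$$c/b\le A\le B,\qquad N\le(\tau+\tau^{-1})(b-y),\qquad Np(y)=\tau A+\tau^{-1}B .$$
By log-concavity, $p$ is nondecreasing on $(-b,b)$. Since $B-A=\int_l^rpu$, we get $Np(l)\le B-A\le Np(r)$. Differentiating the formula for $p(y)$ now gives
$$N^2p'(y)=\tau^2ANp(r)-\tau^{-2}BNp(l)+(\tau A+\tau^{-1}B)^2\ge(\tau+\tau^{-1})^2AB .$$
As $Np(y)\le(\tau+\tau^{-1})B$, it follows that
$$\frac{yp'}p\ge\frac{yA}{b-y}\ge\frac{c\,y_1}{b(b-y_1)}=\frac{1-\tau+2\tau^2}{2\tau(1-\tau^2)} .$$
The numerator exceeds the denominator by $(1-2\tau)^2+\tau(1-2\tau+2\tau^2)>0$. ∎

### A.3. Proofs for Theorem 3

Take $\nu_\natural=0$ without loss of generality, and let $E_F(\theta)=\min_U\mathcal L^0(\theta,U)$ over $F$-channel factors. Note that $E_F(0)=0$.

**Theorem A.3.** *(a) $E_1$ is strictly increasing on $[0,\pi/4]$. For $F=1$, every local minimizer of $\mathcal L^0$ is global.*

*(b) For $F\ge2$, we have $E_F(\pi/4)>0$ and*
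$$E_F(\pi/4\pm\zeta)=E_F(\pi/4)+\Gamma_F\zeta^2+O_F(\zeta^4),\qquad\Gamma_F\ge\tfrac43F-2>0 .$$
*Hence $\mathcal L^0$ has a local minimizer at $\theta=\pi/4$ that is not global.*

*(c) For $F\ge2$ there is $\sigma_F>0$ with the following property. If $0<\sigma\le\sigma_F$, $0<\eta\le1/10$ and $0<\beta\le1/(3\Gamma_F)$, then under either step rule, $\theta_k\to\pi/4$ from a nonempty open set of initial pairs $(\theta_0,U_0)$.*

*Proof.* **One channel.** Let $0<\vartheta\le\pi/4$. By Lemma A.4(a), $\mathcal L^0(\theta,\bar u_\vartheta)<\mathcal L^0(\vartheta,\bar u_\vartheta)=E_1(\vartheta)$ for all $0\le\theta<\vartheta$. So $E_1$ is strictly increasing, and $(\vartheta,\pm\bar u_\vartheta)$ is not a local minimizer. Every other critical point of $\mathcal L^0(\vartheta,\cdot)$, also for $\vartheta=0$, is orthogonal to $e_\vartheta$ and has $\|u\|^2<\lambda_\vartheta$. The loss has negative curvature there in the direction $e_\vartheta$. This proves (a).

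**Several channels.** By the spectral theorem, $4-2E_F(\theta)$ is the sum of the squares of the $F$ largest positive eigenvalues of $S_\theta$. At $\pi/4$ these are the $\mu_j$ with $j\in J=\{1,3,\dots,2F-1\}$, so $E_F(\pi/4)>0$. They are simple and isolated, and continue to eigenvalues $\mu_j(\theta)$ nearby.

We claim that $\|(S_\theta-S_{\pi/4})f_j\|=O_j(\zeta^2)$. The primitive $I$ of $f_j$ has a Lipschitz derivative, and $S_{\pi/4}f_j(y)=2I(\sqrt2-y)$ on $[0,\sqrt2]$. We apply (A.2) on three ranges.

- On $[a,b]$, $S_\theta f_j(y)$ is the sum of the values of $I((1-y\sin\alpha)/\cos\alpha)$ at $\alpha=\pi/4\pm\zeta$. The error is a symmetric second difference, hence $O_j(\zeta^2)$.
- On $[0,a]$, all arguments of $I$ are within $O(\zeta)$ of $\sqrt2$, where $I'=0$. The error is again $O_j(\zeta^2)$.
- On $[b,\sqrt2]$, the error is $2I(\sqrt2-y)$, and $\sqrt2-b=O(\zeta^2)$.

This proves the claim. We now use the Kato–Temple inequality [14]. It states that if a unit vector $f$ has Rayleigh quotient $R$ for a self-adjoint operator $S$, if $\|(S-R)f\|<\gamma$, and if the spectrum of $S$ meets $(R-\gamma,R+\gamma)$ in a single point, then that point is within $\|(S-R)f\|^2/\gamma$ of $R$. Hence $\mu_j(\theta)=G(\theta;f_j)+O_j(\zeta^4)$. By (A.5) and $\mu_j^2\omega_j^2=8$,
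$$\mu_j(\theta)^2=\mu_j^2+\big(\mu_j^2-\tfrac83\big)\zeta^2+O_j(\zeta^4).$$
This gives (b), with $\Gamma_F=\frac12\sum_{j\in J}(\frac83-\mu_j^2)\ge\frac43F-2$.

**The trap.** Let $Z_*=\sum_{j\in J}\mu_jf_jf_j^*$, the unique optimal value of $UU^*$ at $\pi/4$. The angle gradient is $H(\theta,UU^*)$, where
$$H(\theta,Z)=-\partial_\theta\langle\varphi_{2\sigma^2}*X_\theta,Z\rangle .$$
For $\sigma>0$, $\partial_\theta H$ is continuous on $\mathbb R\times L^2(\mathbb R^2)$, and $H(\pi/4,Z)=0$ for every symmetric $Z$.

By (A.4), $\partial_\theta D(\pi/4;w)$ is continuous in the $H^1$ norm of $w$. Since $f_j\in H^1$, (A.5) gives $\partial_\theta H(\pi/4,Z_*)\to2\Gamma_F$ as $\sigma\to0$. For each small $\sigma$ there is thus $\epsilon>0$ such that $\Gamma_F\le\partial_\theta H\le3\Gamma_F$ whenever $|\zeta|\le\epsilon$ and $\|Z-Z_*\|\le\epsilon$. While the iterates stay in this neighborhood, the gradient does not change sign, and $\zeta_k=\pi/4-\theta_k$ obeys
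$$|\zeta_{k+1}|\le(1-\Gamma_F\beta)|\zeta_k| .$$

We show that they stay. The Hessian of $\frac12\mathcal L^0(\theta,\cdot)$ is at most $3\|U\|_{\rm op}^2+2$. Since $\|Z_*\|_{\rm op}=\mu_1<2$ and the factor gradient vanishes at $(\pi/4,Z_*)$, this bound is at most $8$ along each factor step if $\epsilon$ is small. So that step does not increase $\mathcal L^0(\theta_k,\cdot)$. By (A.3),
$$\mathcal L^0(\tfrac\pi4,U_{k+1})\le\mathcal L^0(\tfrac\pi4,U_0)+C\sum_{j\le k}|\zeta_j|^{1/2}\le\mathcal L^0(\tfrac\pi4,U_0)+\frac{2C|\zeta_0|^{1/2}}{\Gamma_F\beta}.$$

Finally, $\mathcal L^0(\pi/4,U)\to E_F(\pi/4)$ forces $UU^*\to Z_*$. Indeed, any weak limit of $UU^*$ is positive semidefinite of rank at most $F$, so it is optimal by lower semicontinuity and equals $Z_*$. Convergence of the residual norms makes the convergence strong. Therefore, if $|\zeta_0|$ and $\mathcal L^0(\pi/4,U_0)-E_F(\pi/4)$ are small enough, the last display keeps all iterates in the neighborhood, and $\zeta_k\to0$. ∎
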